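\documentclass{amsart}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\X}{\mathbb X}
\newcommand{\K}{\mathcal K}
\newcommand{\Exh}{\mathcal E}
\newcommand{\Dem}{\mathcal D^{\vartriangle}}
\newcommand{\Had}[1]{{#1}^{\downarrow}_{\mathcal H}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Argmin}{Argmin}
\DeclareMathOperator{\wsha}{wsha}

\begin{document}

\title[Dual conditions for global weak sharp minimality]
{A short proof of some dual conditions for global weak sharp minimality}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Uderzo proved that a lower semicontinuous quasidifferentiable function,
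bounded below on a Banach space, has global weak sharp minimizers if the
Demyanov differences of its quasidifferentials stay uniformly away from
the origin outside the solution set. We give a short proof of this
theorem and of its analogue for exhausters, with the same hypotheses and
the same modulus. It consists of one inequality, which defines a
sequence and is then passed to the limit, and one separation of a point
from a convex set. It invokes no variational principle, order relation
or subdifferential sum rule.
\end{abstract}

\maketitle

\section{Introduction and earlier work}

Let $f:X\longrightarrow\R$ be defined on a nonempty metric space
$(X,d)$. We are concerned with the problem
$$
   \min_{x\in X} f(x),   \leqno(\mathcal P)
$$
and with the growth of $f$ away from its solution set $\Argmin(f)$. As
in \cite{Ude13}, \emph{the objective function $f$ is always assumed to
be bounded below on the whole space}. We write l.s.c.\ for lower
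semicontinuous.

\begin{definition}
The function $f$ has \emph{global weak sharp minimizers} when
$\Argmin(f)$ is nonempty and, for some $\sigma>0$,
$$
   \sigma\dist(x,\Argmin(f))\le f(x)-\inf_X f,\quad\forall x\in X.
$$
The supremum of these $\sigma$ is the modulus $\wsha(f)$. For
$\Omega\subseteq X$, the symbols $\Argmin(f,\Omega)$ and
$\wsha(f,\Omega)$ refer to the restriction of $f$ to $\Omega$.
\end{definition}

For background on this notion see \cite{BurDen02,BurFer93}. The main
result of Uderzo's paper \cite{Ude13} is a dual sufficient condition
for it, valid for nonconvex functions on any Banach space. The condition
is given for quasidifferentials in \cite[Theorem 4.1]{Ude13} and for
exhausters in \cite[Theorem 4.6]{Ude13}. The first proof goes from
Ekeland's variational principle to a strong slope criterion, and then
estimates the slope by the Fermat, sum and scaling rules for Demyanov
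differences. The second combines Ekeland's principle with a
characterization by sublevel sets, itself obtained from that principle.

The shortest route we know in the literature is to dualize a general
criterion for error bounds. Such criteria are given by Ng and Zheng
\cite[Theorem 2.5]{NgZhe01} for Dini derivatives and by Az\'e and
Corvellec \cite{AzeCor04} for slopes. Concise proofs of metric criteria
are found in \cite[Lemma 7.1]{Iof15}, in
\cite[Proposition 3.1]{CuoKru20} and, recently, in
\cite[Theorem 3.1]{Han26}. All three leave the construction of the
decisive point to Ekeland's principle, whose usual proof finds a minimal
element of a partial order by means of nested closed sets.

Here that construction is replaced by a simpler one. We minimize
$f+\sigma d(\cdot,x_{n-1})$ approximately over the whole space and call
the result $x_n$. The inequality that defines $x_n$, tested at
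$x_{n-1}$, shows that the sequence converges and bounds the distance
it travels. The same inequality, passed to the limit, shows that the
limit is a solution. Remark \ref{rem:compare} compares the two
constructions.

The iteration is an inexact proximal method, and no originality is
claimed for it as an algorithm. Summable errors in proximal methods go
back to Rockafellar \cite{Roc76}, and the telescoping estimate is the
one familiar from Caristi's fixed point theorem \cite{Car76}. Attouch
and Soubeyran \cite{AttSou09,AttSou11} studied dynamics with a cost to
move and related them to proximal algorithms and to Ekeland's principle.
Dom\'inguez Corella and Villegas-Acu\~na \cite{DomVil26} showed that
exact proximal points of geodesically convex functions, when they exist,
satisfy Ekeland's conclusions. The point of this note is that iterating
inexact steps, with the distance unsquared, proves Uderzo's theorems
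directly.

Section \ref{sec:metric} contains the metric argument. Section
\ref{sec:tools} recalls the dual objects and gives the separation step.
The main results, Theorems \ref{thm:qd} and \ref{thm:exh}, are deduced
in Section \ref{sec:main}. That section also covers the two constrained
results of \cite{Ude13}. Three hypotheses of the first prove to be
unnecessary, while the modulus in the second needs a correction.

\section{A descent condition in metric spaces}\label{sec:metric}

The following statement is known in substance: it is Takahashi's
minimization principle (see \cite{OetThe93}) together with the distance
estimate of the error bound criteria cited above. Our concern is its
proof.

\begin{theorem}\label{thm:metric}
Let $(X,d)$ be complete, let $f:X\longrightarrow\R$ be l.s.c.\ and
bounded below, let $S\subseteq X$ and let $\tau>0$. Suppose that for
every $y\in X\setminus S$ and every $\sigma\in(0,\tau)$ there is
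$x\in X$ with
\begin{equation}\label{eq:descent}
   f(x)+\sigma d(x,y)<f(y).
\end{equation}
Then $S\ne\varnothing$ and
$$
   \tau\dist(x_0,S)\le f(x_0)-\inf_S f,\quad\forall x_0\in X.
$$
\end{theorem}

\begin{proof}
Fix $x_0\in X$, $\sigma\in(0,\tau)$ and $\epsilon>0$. Since $f$ is
bounded below, we can choose $x_1,x_2,\dots$ successively so that
\begin{equation}\label{eq:step}
   f(x_n)+\sigma d(x_n,x_{n-1})\le
   f(x)+\sigma d(x,x_{n-1})+2^{-n}\epsilon,\quad\forall x\in X.
\end{equation}
Taking $x=x_{n-1}$ and summing gives
\begin{equation}\label{eq:sum}
   f(x_n)+\sigma\sum_{k=1}^n d(x_k,x_{k-1})\le f(x_0)+\epsilon.
\end{equation}
Hence $\sum_k d(x_k,x_{k-1})<\infty$, and $(x_n)$ converges to some
$y\in X$. Let $n\to\infty$ in \eqref{eq:step} and \eqref{eq:sum}. By
lower semicontinuity,
$$
   f(y)\le f(x)+\sigma d(x,y)\quad\forall x\in X,
   \qquad\quad
   f(y)+\sigma d(x_0,y)\le f(x_0)+\epsilon.
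$$
The first inequality rules out \eqref{eq:descent}, so $y\in S$. The
second then gives $\sigma\dist(x_0,S)\le f(x_0)-\inf_S f+\epsilon$.
Let $\epsilon\to0$ and $\sigma\to\tau$.
\end{proof}

\begin{remark}\label{rem:compare}
The usual proof of Ekeland's principle (see \cite{Eke79}, or
\cite[Section 3.2]{Gig25} for a recent account) works with the sets
$$
   T(u)=\{x\in X:\ f(x)+\sigma d(x,u)\le f(u)\}.
$$
One checks that they are closed and that $u'\in T(u)$ implies
$T(u')\subseteq T(u)$. One then chooses $x_n$ almost minimizing $f$ on
$T(x_{n-1})$, shows that the sets $T(x_n)$ shrink to a single point $y$,
and deduces that $T(y)=\{y\}$.

None of these verifications occurs above. In \eqref{eq:step} the
competitor $x$ ranges over all of $X$ at every step, so it can be held
fixed as $n\to\infty$. The values $f(x_n)$ need not even decrease. The
limit satisfies Ekeland's conclusions in a relaxed form, with a
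nonstrict inequality and an error $\epsilon$, and neither relaxation
affects the modulus.
\end{remark}

\section{Tools from nonsmooth analysis}\label{sec:tools}

From now on $\X$ is a real Banach space, $\B^*$ is the closed unit ball
of its dual $\X^*$, and $\K(\X^*)$ is the family of nonempty convex
weak$^*$ compact subsets of $\X^*$. The support function of
$E\in\K(\X^*)$ is $\varsigma(v,E)=\max_{x^*\in E}\langle x^*,v\rangle$.
The Hadamard lower derivative of $f:\X\longrightarrow\R$ is
$$
   \Had f(y;v)=\liminf_{w\to v,\ t\to0^+}\frac{f(y+tw)-f(y)}{t}.
$$
It does not exceed the directional derivative $f'(y;v)$ when the latter
exists. The next lemma is the classical way of finding a direction of
descent.

\begin{lemma}\label{lem:sep}
Let $E\in\K(\X^*)$ satisfy $\Had f(y;\cdot)\le\varsigma(\cdot,E)$, and
let $0<\sigma<\dist(0,E)$. Then $f(x)+\sigma\|x-y\|<f(y)$ for some
$x\in\X$.
\end{lemma}

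\begin{proof}
The convex weak$^*$ compact set $E+\sigma\B^*$ does not contain $0$.
Strict separation in the weak$^*$ topology yields $v\in\X$ with
$$
   0>\varsigma(v,E+\sigma\B^*)=\varsigma(v,E)+\sigma\|v\|
   \ge\Had f(y;v)+\sigma\|v\|.
$$
So $t^{-1}(f(y+tw)-f(y))+\sigma\|w\|<0$ for some $t>0$ and some $w$ near
$v$. Take $x=y+tw$.
\end{proof}

\subsection{Quasidifferentials and the Demyanov difference}

For a Lipschitz function $p:\X\longrightarrow\R$, the Clarke
subdifferential $\partial^\circ p(y)$ is the element of $\K(\X^*)$ whose
support function is
\begin{equation}\label{eq:clarke}
   p^\circ(y;v)=\limsup_{u\to y,\ t\to0^+}\frac{p(u+tv)-p(u)}{t}
\end{equation}
(see \cite[Proposition 2.1.2]{Cla83}). A function $f$ is
\emph{quasidifferentiable} (q.d.) at $y$ when $f'(y;\cdot)$ exists and
has the form $p=\varsigma(\cdot,A)-\varsigma(\cdot,B)$ with
$A,B\in\K(\X^*)$; see \cite{DemRub95}. The dual object used in
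\cite{Ude13} is the \emph{Demyanov difference} of $A$ and $B$, defined
there as
$$
   \Dem f(y)=\partial^\circ p(0).
$$
Since $p$ is positively homogeneous, the choice $u=0$ in the upper limit
defining $p^\circ(0;v)$ gives $p(v)\le p^\circ(0;v)$. Thus
\begin{equation}\label{eq:major}
   \Had f(y;v)\le f'(y;v)\le\varsigma(v,\Dem f(y)),\quad\forall v\in\X.
\end{equation}

\subsection{Exhausters}

In the terminology of \cite{Ude13}, a family
$\Exh(f,y)\subseteq\K(\X^*)$ is a \emph{lower exhauster} of
$\Had f(y;\cdot)$ when
\begin{equation}\label{eq:exh}
   \Had f(y;v)=\inf_{E\in\Exh(f,y)}\varsigma(v,E),\quad\forall v\in\X.
\end{equation}

\section{Dual conditions in Banach spaces}\label{sec:main}

\subsection{Conditions for quasidifferentiable problems}

\begin{theorem}[{\cite[Theorem 4.1]{Ude13}}]\label{thm:qd}
Let $f:\X\longrightarrow\R$ be l.s.c., bounded below and q.d.\ at every
point. Suppose that, for some $\tau>0$,
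$$
   \dist(0,\Dem f(y))\ge\tau,\quad\forall y\in\X\setminus\Argmin(f).
$$
Then $f$ has global weak sharp minimizers, with $\wsha(f)\ge\tau$.
\end{theorem}

\begin{proof}
Let $y\notin\Argmin(f)$ and $\sigma\in(0,\tau)$. By \eqref{eq:major},
Lemma \ref{lem:sep} applies with $E=\Dem f(y)$ and gives
\eqref{eq:descent}. Now use Theorem \ref{thm:metric} with
$S=\Argmin(f)$.
\end{proof}

\begin{remark}
Every proof must use completeness somewhere. On the space $c_{00}$ with
the $\ell^2$ norm, take $f(x)=\|x-a\|$ with $a\in\ell^2\setminus c_{00}$.
This function has a derivative of norm $1$ at every point, and it has no
minimizer.
\end{remark}

The same argument treats the constrained problem
$$
   \min_{x\in\Omega}f(x),\qquad
   \Omega=\{x\in\X:\ g(x)\le0,\ h(x)=0\}.   \leqno(\mathcal P_c)
$$
Recall that $[g]_+=\max\{g,0\}$ and $|h|$ are q.d.\ when $g$ and $h$ are
\cite{DemRub95}.

\begin{theorem}\label{thm:qdcon}
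Let $f,g,h:\X\longrightarrow\R$ be q.d.\ at every point, with $f$ and
$g$ l.s.c., $h$ continuous and $f$ bounded below. Suppose that, for some
$c,\zeta>0$, the sets
$$
   E(y)=\Dem f(y)+c\bigl(\Dem[g]_+(y)+\Dem|h|(y)\bigr)
$$
satisfy $\dist(0,E(y))\ge\zeta$ for all
$y\in\X\setminus\Argmin(f,\Omega)$. Then
$\Argmin(f,\Omega)\ne\varnothing$ and $\wsha(f,\Omega)\ge\zeta$.
\end{theorem}

\begin{proof}
The function $F=f+c([g]_++|h|)$ is l.s.c.\ and bounded below.
Directional derivatives add, so \eqref{eq:major} gives
$F'(y;\cdot)\le\varsigma(\cdot,E(y))$. By Lemma \ref{lem:sep}, Theorem
\ref{thm:metric} applies to $F$ with $S=\Argmin(f,\Omega)$ and
$\tau=\zeta$. Since $F=f$ on $\Omega$, the assertion follows.
\end{proof}

This contains \cite[Theorem 4.4]{Ude13}, where $c=\lambda\tau^{-1}$.
Hypotheses (i)--(iii) of that theorem are not needed. They require the
existence of solutions, a separate nondegeneracy condition on the
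constraints, and Lipschitz continuity of $f$.

\subsection{Conditions in terms of exhausters}

\begin{theorem}[{\cite[Theorem 4.6]{Ude13}}]\label{thm:exh}
Let $f:\X\longrightarrow\R$ be l.s.c.\ and bounded below, and let
$\Had f(y;\cdot)$ have a lower exhauster $\Exh(f,y)$ for every $y$.
Suppose that, for some $\tau>0$,
$$
   \sup_{E\in\Exh(f,y)}\dist(0,E)\ge\tau,
   \quad\forall y\in\X\setminus\Argmin(f).
$$
Then $f$ has global weak sharp minimizers, with $\wsha(f)\ge\tau$.
\end{theorem}

\begin{proof}
Given $y\notin\Argmin(f)$ and $\sigma\in(0,\tau)$, choose
$E\in\Exh(f,y)$ with $\dist(0,E)>\sigma$. By \eqref{eq:exh}, Lemma
\ref{lem:sep} applies and gives \eqref{eq:descent}. Now use Theorem
\ref{thm:metric} with $S=\Argmin(f)$.
\end{proof}

Finally, let $\Omega\subseteq\X$ be any nonempty closed set and write
$d_\Omega=\dist(\cdot,\Omega)$. The Clarke normal cone
$N^\circ(\Omega,y)$ at $y\in\Omega$ is the weak$^*$ closed cone
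generated by $\partial^\circ d_\Omega(y)$
\cite[Proposition 2.4.2]{Cla83}. As $d_\Omega$ is $1$-Lipschitz, we have
$\partial^\circ d_\Omega(y)\subseteq N^\circ(\Omega,y)\cap\B^*$.

\begin{theorem}\label{thm:exhcon}
Let $f:\X\longrightarrow\R$ be bounded below and Lipschitz of rank
$\ell$, with lower exhausters $\Exh(f,y)$. Suppose that, for some
$\lambda>\ell$ and $\zeta>0$,
$$
   \sup_{E\in\Exh(f,y)}
   \dist\bigl(0,E+\lambda(N^\circ(\Omega,y)\cap\B^*)\bigr)\ge\zeta,
   \quad\forall y\in\Omega\setminus\Argmin(f,\Omega).
$$
Then $\Argmin(f,\Omega)\ne\varnothing$ and
$\wsha(f,\Omega)\ge\min\{\zeta,\lambda-\ell\}$.
\end{theorem}

\begin{proof}
Let $y\in\Omega\setminus\Argmin(f,\Omega)$ and
$0<\sigma<\min\{\zeta,\lambda-\ell\}$. Choose $E\in\Exh(f,y)$ so that
$C=E+\lambda(N^\circ(\Omega,y)\cap\B^*)$ satisfies $\dist(0,C)>\sigma$.
We have
$$
   \Had{(f+\lambda d_\Omega)}(y;\cdot)\le
   \Had f(y;\cdot)+\lambda d_\Omega^\circ(y;\cdot)\le\varsigma(\cdot,C).
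$$
Lemma \ref{lem:sep}, applied to $f+\lambda d_\Omega$, and the definition
of $d_\Omega$ give $x\in\X$ and $z\in\Omega$ with
$f(x)+\lambda\|z-x\|+\sigma\|x-y\|<f(y)$. Since $\ell+\sigma<\lambda$,
$$
   f(z)+\sigma\|z-y\|\le f(x)+(\ell+\sigma)\|z-x\|+\sigma\|x-y\|<f(y).
$$
So Theorem \ref{thm:metric} applies on the complete metric space
$\Omega$, with $S=\Argmin(f,\Omega)$.
\end{proof}

This proves the weak sharpness asserted in \cite[Theorem 4.8]{Ude13}.
It also proves the bound $\wsha(f,\Omega)\ge\zeta$ stated there,
provided that $\lambda\ge\ell+\zeta$. If one assumes only
$\lambda>\ell$, that bound can fail.

\begin{example}
Give $\R^2$ the norm $|x_1|+|x_2|$, so that the dual norm is the maximum
norm. Let $f(x)=|x_1+x_2|$, which has rank $\ell=1$, and let
$\Omega=\{(s,-2s):s\in\R\}$. On $\Omega$ we have $f(x)=\|x\|/3$, so
$\Argmin(f,\Omega)=\{0\}$ and $\wsha(f,\Omega)=1/3$.

Near any $y\in\Omega\setminus\{0\}$ the function $f$ is linear with
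gradient $\pm(1,1)$, and we take $\Exh(f,y)=\{\{\nabla f(y)\}\}$.
Moreover $N^\circ(\Omega,y)\cap\B^*=\{(t,t/2):|t|\le1\}$. For
$\lambda=6/5$ the hypothesis therefore holds, with equality, for
$$
   \zeta=\min_{|t|\le6/5}\max\{|1-t|,\,|1-t/2|\}=\frac25>\frac13.
$$
\end{example}

\end{document}
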